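# A Short Convergence Proof for Selection of the Most Probable Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sequential sampling algorithms of Kim, Kim, and Song for selecting the most probable best, the solution most likely to be optimal under an uncertain input parameter. Their main theorem states that the sampling ratios almost surely satisfy, in the limit, the optimality conditions of a budget allocation problem. We give a short proof of the full theorem. One inequality shows that a suboptimal solution is simulated only when its share of the budget is at most its optimal share, up to a vanishing error. A counting argument then bounds every share from above, and convergence follows because the shares sum to one. The only limit theorems used are the strong law of large numbers and the conditional Borel–Cantelli lemma. The argument also shows that the optimal allocation is unique and that the ratios themselves converge.

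## 1. Introduction

A simulation model with estimated inputs may rank the same solutions differently under different plausible parameter values. Kim et al. (2024), KKS hereafter, address this ranking and selection (R&S) problem by seeking the *most probable best* (MPB). They bound the large deviations rate of false selection from below, and characterize the allocations that maximize the bound by *global* and *pairwise balance conditions*. Their main result is that sequential algorithms attain these conditions in the limit without knowing the means. It appears as Theorem 5 for their Algorithm 2, which uses posterior sampling, and as Theorem 7 for their Algorithms 3 and 4. We prove both statements by one argument.

Earlier analyses of such sampling rules fall into three groups. The first works with the balance conditions of Glynn and Juneja (2004) directly. Chen and Ryzhov (2019, 2023) bound the number of replications between successive visits to a solution, and Li and Gao (2023) study subsequential limits of the ratios. Du et al. (2024) establish the balance limits for the contextual rule of Gao et al. (2019). The proof in KKS belongs to this group. For Theorem 7 it uses five steps, four auxiliary lemmas, the law of the iterated logarithm, and an adaptation of Theorem 4 of Chen and Ryzhov (2023). Theorem 5 needs three further claims.

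The second approach passes to a fluid limit. Bandyopadhyay et al. (2024) add forced exploration to a closely related rule, construct its limiting differential equations through the implicit function theorem, and show that the algorithm follows them. They cover exponential families and obtain rates, which we do not attempt.

The third approach shows that an oversampled solution stops being sampled. It underlies the tracking analysis of Garivier and Kaufmann (2016), where the target allocation is computed explicitly. It also underlies the top-two analyses of Russo (2020), Qin et al. (2017), Shang et al. (2020), and Jourdan et al. (2022), where the share of the best solution is fixed in advance. Mukherjee and Tajer (2023) and Qin and You (2023) study other top-two rules that adapt this share.

We borrow the principle of the third group. Our contribution is a way to apply it to the KKS algorithms before either balance condition is known to hold. Lemma 1 shows that the two tests made in a *single* iteration already prevent a suboptimal solution from being oversampled. Lemma 2 turns this into an upper bound on every sampling ratio. Used with target zero, the same lemma shows that every solution is simulated infinitely often at every parameter. We therefore need no estimates of return times, no convergence rate for the estimated means, and no separate proof of either balance limit.

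The conclusion is slightly stronger than that of KKS, who leave open whether the ratios can oscillate among several maximizers. No result of their paper is assumed. The ideas we reuse from it are identified where they occur.

Sections 2 and 3 specify the problem and the estimates. Section 4 treats the static allocation problem, Section 5 states the algorithms and the main theorem, and Section 6 concludes. All proofs are in the Electronic Companion, which follows the references.

## 2. Problem Definition

There are $k\ge2$ solutions and $B\ge1$ parameter values $\theta_1,\dots,\theta_B$, with probabilities $p_b>0$. We write $a=(i,\theta_b)$ for a solution-parameter pair and $\mathcal P_b$ for the set of $k$ pairs at $\theta_b$. The outputs $Y_{a,1},Y_{a,2},\dots$ of pair $a$ are $N(y_a,\lambda_a^2)$, where $y_a$ is fixed and unknown and $\lambda_a>0$ is known. All outputs are independent.

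As in KKS, the means within each $\mathcal P_b$ are distinct. Let $\ell_b=(i^b,\theta_b)$ be the pair in $\mathcal P_b$ with the smallest mean. The *preference probability* of solution $i$ is $P_i=\sum_b p_b\mathbf 1\{i=i^b\}$. The MPB is $i^*=\arg\max_iP_i$, which is assumed to be unique.

## 3. Learning Model

Under independent normal priors, the posterior mean of pair $a$ after $r\ge1$ replications is
$$
m_{a,r}=\frac{\tau_am_{a,0}+Y_{a,1}+\dots+Y_{a,r}}{\tau_a+r},
$$
and the posterior variance is $\lambda_a^2/(\tau_a+r)$. Here $m_{a,0}$ and $\tau_a\ge0$ are constants, and $\tau_a=0$ gives the noninformative prior. We put $m_{a,\infty}=y_a$.

After $n$ replications in total, let $N_a^n$ be the number made at $a$, and let $\alpha_a^n=N_a^n/n$. Write $\mu_a^n$ and $\sigma_a^n$ for the current posterior mean and standard deviation. Replacing $y$ by $\mu^n$ in Section 2 defines the estimates $i_n^b$ and $i_n^*$. Ties, here and in the algorithms, may be broken by any nonanticipating rule, including the one in KKS.

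## 4. Asymptotic Analysis of Sampling Allocation

### 4.1. The Budget Allocation Problem

Each algorithm compares $\ell_b$ with a set $\mathcal C_b\subset\mathcal P_b$ of *challengers*:
$$
\mathcal C_b=\{(i,\theta_b):i\ne i^b,\ i\ne i^*\}\ \text{ for Algorithm 2},\qquad
\mathcal C_b=\{(i,\theta_b):i\ne i^b\}\ \text{ for Algorithms 3 and 4}.
$$
The union $\mathcal C=\bigcup_b\mathcal C_b$ is nonempty. In the notation of KKS it equals $\Xi$ for Algorithm 2 and $\Xi\cup\Xi^{\rm adv}$ otherwise. An individual $\mathcal C_b$ can be empty only if $k=2$.

Let $d_j=P_{i^*}-P_j$. Algorithm 2 gives challenger $a=(i,\theta_b)$ the weight
$$
W_a=\begin{cases}\max\{1,\ \min(d_i/2,\ \min_{j\ne i^*}d_j)/p_b\},& i^b=i^*,\\[2pt] \max\{1,\ d_i/p_b\},& i^b\ne i^*.\end{cases}
$$
Algorithm 4 keeps these weights and gives weight one to the additional challengers $(i^*,\theta_b)$. Algorithm 3 differs from Algorithm 4 by setting $W_a=1$ whenever $i^b=i^*$. We use only two facts about the weights: they are functions of $(i^1,\dots,i^B,i^*)$, and they lie in $[1,\overline W]$, where $\overline W=1/\min_bp_b$.

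For a nonnegative vector $\alpha$ indexed by the pairs, and for $a\in\mathcal C_b$, define
$$
G_a(\alpha)=\frac{(y_a-y_{\ell_b})^2}{2\,(\lambda_a^2/\alpha_a+\lambda_{\ell_b}^2/\alpha_{\ell_b})},
$$
with $G_a(\alpha)=0$ if $\alpha_a\alpha_{\ell_b}=0$. An *allocation* is such a vector whose entries sum to one. The static problem is
$$
\text{maximize }\ \min_{a\in\mathcal C}W_aG_a(\alpha)\ \text{ over all allocations }\alpha. \tag{1}
$$
The large deviations analysis in KKS motivates this objective but plays no part in the convergence theorem.

### 4.2. Optimality Conditions and a One-Step Bound

Call an allocation *balanced* if it satisfies the following conditions.

- **Global balance:** $(\alpha_{\ell_b}/\lambda_{\ell_b})^2=\sum_{a\in\mathcal C_b}(\alpha_a/\lambda_a)^2$ for every $b$.
- **Pairwise balance:** $W_aG_a(\alpha)$ has the same value for all $a\in\mathcal C$.
- **Zero ratios:** $\alpha_a=0$ for $a\notin\mathcal C\cup\{\ell_1,\dots,\ell_B\}$.

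The common value is positive, since otherwise the three conditions force $\alpha=0$. The next theorem contains Theorems 3 and 6 of KKS and adds uniqueness.

**Theorem 1.** *There is exactly one balanced allocation $\alpha^*$, and it is the unique solution of (1).*

Let $\gamma>0$ be the common value of $W_aG_a(\alpha^*)$. For $a\in\mathcal C_b$, put
$$
w_a=\frac{\lambda_a^2/\alpha_a^*}{\lambda_a^2/\alpha_a^*+\lambda_{\ell_b}^2/\alpha^*_{\ell_b}}\in(0,1).
$$
The following inequality is the central step. Its hypotheses are the two tests that a challenger must pass in order to be simulated.

**Lemma 1.** *Let $\alpha$ be an allocation with positive entries, let $a\in\mathcal C_b$, and let $0\le\varepsilon<w_a$. Suppose that*
$$
\text{(i)}\ \ (1-\varepsilon)\,W_aG_a(\alpha)\le\min_{c\in\mathcal C}W_cG_c(\alpha),\qquad
\text{(ii)}\ \ (\alpha_{\ell_b}/\lambda_{\ell_b})^2\ge\sum_{c\in\mathcal C_b}(\alpha_c/\lambda_c)^2 .
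$$
*Then $\alpha_a\le\dfrac{w_a}{w_a-\varepsilon}\,\alpha_a^*$.*

## 5. Sequential Learning Procedures

We state Algorithms 2–4 of KKS in a common form. Let $Z_{n,b}$ be independent standard normal variables, independent of the outputs. Simulate every pair $n_0\ge1$ times. Then, for $n=n_0kB,\,n_0kB+1,\dots$, perform the following iteration.

> **Line 1.** Compute $\mu^n$, all $i_n^b$, and $i_n^*$.
>
> **Line 2** (Algorithm 2 only). For each $b$ with $i_n^b\ne i_n^*$, replace the estimate of $a=(i_n^*,\theta_b)$, for this iteration only, by the posterior draw $\mu_a^n+\sigma_a^nZ_{n,b}$. We say that $a$ is *drawn*.
>
> **Line 3.** The *leader* at $\theta_b$ is the pair in $\mathcal P_b$ with the smallest current estimate. Form the challengers, the weights, and the *scores* $S_a^n=W_aG_a(N^n)$ as in Section 4.1, using the current estimates, the leaders, and $i_n^*$ in place of $y$, the $\ell_b$, and $i^*$.
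>
> **Line 4.** Choose a challenger $a$ with the smallest score. Let $\theta_b$ be its parameter and $\ell$ the leader there. Simulate $\ell$ if $(N_\ell^n/\lambda_\ell)^2<\sum_c(N_c^n/\lambda_c)^2$, where $c$ ranges over the current challengers at $\theta_b$. Otherwise simulate $a$.

The scores are $n$ times the indices used by KKS, so the decisions are the same. For $a\in\mathcal P_b$, let $G_{a,n}$ be their plug-in rate, that is, $G_a(\alpha^n)$ with the posterior means $\mu^n$ in place of $y$ and $i_n^b$ in place of $i^b$.

**Theorem 2 (Theorems 5 and 7 of KKS, with convergence of the ratios).** *Run Algorithm 2, 3, or 4, and let $\alpha^*$ be the corresponding balanced allocation. Almost surely,*
$$
N_a^n\to\infty\ \text{ for every pair }a,\qquad\text{and}\qquad\alpha^n\to\alpha^*.
$$
*In particular, almost surely $i_n^*=i^*$ for all large $n$, and*
$$
\Big(\frac{\alpha^n_{\ell_b}}{\lambda_{\ell_b}}\Big)^2-\sum_{a\in\mathcal C_b}\Big(\frac{\alpha_a^n}{\lambda_a}\Big)^2\to0\ \text{ for all }b,\qquad
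\frac{W_aG_{a,n}}{W_cG_{c,n}}\to1\ \text{ for all }a,c\in\mathcal C. \tag{2}
$$
*Under Algorithm 2, also $N^n_{(i^*,\theta_b)}/n\to0$ almost surely whenever $i^b\ne i^*$.*

A deterministic counting lemma connects Lemma 1 to Theorem 2. A set of iterations has *density zero* if it contains $o(n)$ of the first $n$ iterations.

**Lemma 2.** *Fix a sample path, a set $E$ of iterations of density zero, and pairs $\hat\ell_b\in\mathcal P_b$. Let $\beta\ge0$ satisfy*
$$
(\beta_{\hat\ell_b}/\lambda_{\hat\ell_b})^2=\sum_{a\in\mathcal P_b\setminus\{\hat\ell_b\}}(\beta_a/\lambda_a)^2\quad\text{for all }b. \tag{3}
$$
*Suppose that at iterations $n\notin E$ the leaders are $\hat\ell_1,\dots,\hat\ell_B$, and a challenger $a$ is simulated only if $\alpha_a^n\le\beta_a+o(1)$. Then $\limsup_n\alpha_a^n\le\beta_a$ for every pair $a$.*

The set $E$ will contain the iterations in which a posterior draw changes a leader. Such a change can alter the weights at every parameter, but Lemma 2 asks nothing of these iterations. We apply the lemma twice. If some pair were simulated only finitely often, it would apply with $\beta=0$, which is impossible. Hence the estimates are consistent, and Lemma 1 then lets us take $\beta=\alpha^*$.

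**Remark 1.** With all weights equal to one and no posterior draws, the proof also covers the contextual rule of Gao et al. (2019) with known variances. Taking $B=1$ as well gives the classical balancing rule for normal outputs.

## 6. Conclusions

The sampling ratios of the MPB algorithms converge because no pair can stay above its optimal share. Challengers are held down by Lemma 1, and leaders are held down by the challengers through the test in Line 4. Lemma 1 uses the harmonic-mean form of the normal rate function, so other rate functions would need a replacement for it. Like the theorem of KKS, our result concerns sampling ratios and does not determine the error exponent of the adaptive procedures.

---

# Electronic Companion

## EC.1. Proofs of Results in Section 4

We write $\ell$ for $\ell_b$ when $b$ is clear. The optimality argument below is the Lagrangian argument of Glynn and Juneja (2004) and KKS, with the multipliers written out.

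**Proof of Theorem 1.** *Existence.* Fix $b$ with $\mathcal C_b\neq\emptyset$, and let $\kappa_a=W_a(y_a-y_\ell)^2/2>0$. For $0<t<\min_{a\in\mathcal C_b}\kappa_a$, set $x_\ell=\lambda_\ell^2/t$ and $x_a=\lambda_a^2/(\kappa_a-t)$. Then $W_aG_a(x)=1$ for all $a\in\mathcal C_b$, and global balance reads
$$
\lambda_\ell^2/t^2=\sum_{a\in\mathcal C_b}\lambda_a^2/(\kappa_a-t)^2 .
$$
Only the left side diverges as $t\downarrow0$, and only the right side diverges as $t\uparrow\min_a\kappa_a$, so some $t$ solves this equation. Do this for each such $b$, set the remaining entries of $x$ to zero, and normalize. Since each $G_a$ is homogeneous of degree one, the result is balanced.

*Optimality and uniqueness.* Let $\alpha^*$ be any balanced allocation, and define $\gamma$ and $w_a$ from it. For $a\in\mathcal C_b$, let $q_a=(\alpha_a^*/\lambda_a)^2/(\alpha_\ell^*/\lambda_\ell)^2$. By global balance, the $q_a$ sum to one over each nonempty $\mathcal C_b$. If $\alpha$ is positive on the support of $\alpha^*$ and $u_c=\alpha_c/\alpha_c^*$ there, then
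$$
R_a:=\frac{\gamma}{W_aG_a(\alpha)}=\frac{G_a(\alpha^*)}{G_a(\alpha)}=\frac{w_a}{u_a}+\frac{1-w_a}{u_\ell}. \tag{EC.1}
$$

Suppose an allocation $\alpha$ has objective value at least $\gamma$. Then it is positive on the support of $\alpha^*$, and $R_a\le1$ for all $a\in\mathcal C$. Since $1/u\ge2-u$, with equality only at $u=1$, (EC.1) gives $w_a(u_a-1)+(1-w_a)(u_\ell-1)\ge0$. Multiplying by $\alpha_a^*/w_a$ yields
$$
(\alpha_a-\alpha_a^*)+q_a(\alpha_\ell-\alpha_\ell^*)\ge0,
$$
with equality only if $u_a=u_\ell=1$. The sum of the left sides over $a\in\mathcal C$ is $\sum_{c:\,\alpha_c^*>0}\alpha_c-1\le0$. Thus equality holds for every $a$, and $\alpha=\alpha^*$. Every balanced allocation is therefore the unique solution of (1), so there is only one. ∎

**Proof of Lemma 1.** Use the notation of (EC.1), and let $R=\max_{c\in\mathcal C}R_c$. Theorem 1 gives $R\ge1$. Hypothesis (ii) says that $u_\ell^2\ge\sum_{c\in\mathcal C_b}q_cu_c^2$, so $u_c\le u_\ell$ for some $c\in\mathcal C_b$. By (EC.1), $R\ge R_c\ge1/u_\ell$. Hypothesis (i) says that $R_a\ge(1-\varepsilon)R$. Therefore
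$$
\frac{w_a}{u_a}=R_a-\frac{1-w_a}{u_\ell}\ \ge\ (1-\varepsilon)R-(1-w_a)R=(w_a-\varepsilon)R\ \ge\ w_a-\varepsilon. \qquad\blacksquare
$$

## EC.2. Proofs of Results in Section 5

**Proof of Lemma 2.** Suppose a pair $a$ is simulated at $t\notin E$ only if $\alpha_a^t\le\beta_a+o(1)$, and fix $\varepsilon>0$. All but $o(n)$ of the iterations $t<n$ that simulate $a$ then have $N_a^t\le(\beta_a+\varepsilon)n$. The counts $N_a^t$ at these iterations are distinct positive integers, so there are at most $(\beta_a+\varepsilon)n$ of them. Hence $N_a^n\le(\beta_a+\varepsilon)n+o(n)$, and $\limsup_n\alpha_a^n\le\beta_a$.

By hypothesis, this applies to every pair other than $\hat\ell_1,\dots,\hat\ell_B$. By Line 4 and (3), $\hat\ell_b$ is then simulated at $t\notin E$ only if
$$
(\alpha^t_{\hat\ell_b}/\lambda_{\hat\ell_b})^2<\sum_{a\in\mathcal P_b\setminus\{\hat\ell_b\}}(\alpha_a^t/\lambda_a)^2\le(\beta_{\hat\ell_b}/\lambda_{\hat\ell_b})^2+o(1).
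$$
So the first paragraph applies to $\hat\ell_b$ as well. ∎

We use the conditional Borel–Cantelli lemma in the following form (Durrett 2019, Theorem 4.3.4). *If $(\mathcal F_n)$ is a filtration and $A_n\in\mathcal F_{n+1}$, then almost surely $A_n$ occurs infinitely often if and only if $\sum_n\mathrm P(A_n\mid\mathcal F_n)=\infty$.*

**Proof of Theorem 2.** Let $F$ be the set of pairs simulated only finitely often. Let $\psi_a^n$ be the probability that iteration $n$ simulates $a$, computed with the history through Line 1 held fixed. Say that an *upset* occurs at $\theta_b$ if the draw there is at or below the smallest posterior mean in $\mathcal P_b$. Line 4 implies that
$$
\text{a challenger }a\text{ with leader }\ell\text{ is simulated only if }N_a^n/\lambda_a\le N_\ell^n/\lambda_\ell. \tag{EC.2}
$$

**Step 1.** *Reduction to a fixed sample path.*

The following statements hold almost surely.

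- **(a)** For every $a$, $m_{a,r}\to y_a$. For distinct $a,c\in\mathcal P_b$ and all $1\le r,s\le\infty$, $m_{a,r}\ne m_{c,s}$.
- **(b)** For every integer $z$, the set $\{n:\max_b|Z_{n,b}|>z\}$ has density $\mathrm P(\max_b|Z_{1,b}|>z)$.
- **(c)** $\sum_{a\in F}\psi_a^n\to0$.

The limit in (a) and statement (b) follow from the strong law. The rest of (a) holds because the true means are distinct and, for finite $r$, $m_{a,r}$ has a continuous distribution and is independent of the outputs at $c$. Statement (c) follows from the conditional Borel–Cantelli lemma, applied to each pair.

Fix a path satisfying (a)–(c). Constants below may depend on it. By (a), every $\mu_a^n$ converges, whether or not $a\in F$, and the limits within each $\mathcal P_b$ are distinct. Let $\hat\ell_b$ be the pair with the smallest limit in $\mathcal P_b$.

Suppose $n$ is large and there is no upset at $\theta_b$. Then the leader there is $\hat\ell_b$, and the scores at $\theta_b$ use gaps between posterior means, which have positive finite limits. The weights lie in $[1,\overline W]$ whatever happens at other parameters. Hence there is a constant $K$ such that every challenger $a$ at such a $\theta_b$ satisfies
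$$
K^{-1}\min(N_a^n,N^n_{\hat\ell_b})\le S_a^n\le K\min(N_a^n,N^n_{\hat\ell_b}). \tag{EC.3}
$$

**Step 2.** *Pairs in $F$ are drawn only finitely often, and the iterations with an upset have density zero.*

This concerns only Algorithm 2. As in KKS, we consider a draw that falls just below the leading mean. We take the window so narrow that nothing need be known about the counts at other parameters.

Let $f\in F\cap\mathcal P_b$ have final count $N_f^\infty$, and choose $\varepsilon>0$ with $\overline W\varepsilon^2N_f^\infty/(2\lambda_f^2)<1/K$. Suppose $f$ is drawn at a large iteration $n$. With the history held fixed, consider the event
$$
\mu^n_{\hat\ell_b}-\varepsilon<\mu_f^n+\sigma_f^nZ_{n,b}<\mu^n_{\hat\ell_b},\qquad Z_{n,b'}>0\ \text{ for all }b'\ne b.
$$
Its probability is bounded away from zero, because $\mu_f^n$ and $\sigma_f^n>0$ are eventually constant and $\mu^n_{\hat\ell_b}$ converges.

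On this event, $f$ is the leader at $\theta_b$, and $\hat\ell_b$ is a challenger with score below $1/K$. No other parameter has an upset, so all scores elsewhere are at least $1/K$ by (EC.3). Line 4 therefore chooses $\theta_b$. The simulated pair $c$ is either $f$ or, by (EC.2), satisfies $N_c^n/\lambda_c\le N_f^\infty/\lambda_f$. As $n$ is large, $c\in F$ in both cases. Thus $\sum_{c\in F}\psi_c^n$ is bounded away from zero at all large $n$ at which $f$ is drawn. By (c), there are only finitely many such $n$.

Eventually, then, every drawn pair $a$ lies outside $F$, so that $\sigma_a^n\to0$. The gaps between posterior means stay bounded away from zero. Hence, for each fixed $z$, an upset at large $n$ requires $\max_b|Z_{n,b}|>z$. Letting $z\to\infty$ in (b) completes this step.

From now on, let $E$ consist of the iterations with an upset together with a sufficiently long initial segment. It has density zero. At $n\notin E$, the leaders are the $\hat\ell_b$, no pair in $F$ is drawn, and (EC.3) holds for all challengers.

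**Step 3.** *Every pair is simulated infinitely often.*

Suppose $F\ne\emptyset$. We claim that at each $n\notin E$ some challenger, or its leader, belongs to $F$. A member of $F$ that is not a leader is a challenger, because it is not drawn. A member of $F$ that is a leader has a challenger if $k\ge3$. If $k=2$, Line 4 always simulates a pair minimizing $N_a^n/\lambda_a$ at the chosen parameter. In that case, if $\hat\ell_b\in F$, then the other pair at $\theta_b$ is also in $F$, and it is a challenger. This proves the claim.

By the upper bound in (EC.3), the smallest score is bounded over $n\notin E$. If a challenger $a$ is simulated at such an $n$, then (EC.2) and the lower bound in (EC.3) give $N_a^n=O(S_a^n)=O(1)$, so $\alpha_a^n=o(1)$. Lemma 2 with $\beta=0$ now gives $\alpha^n\to0$. This contradicts $\sum_a\alpha_a^n=1$, so $F=\emptyset$.

**Step 4.** *The ratios converge.*

By Step 3 and (a), $\mu^n\to y$. Hence $\hat\ell_b=\ell_b$, and $i_n^*=i^*$ for all large $n$. At large $n\notin E$, the algorithm therefore uses the true challengers and weights, and
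$$
S_c^n/n=(1+o(1))\,W_cG_c(\alpha^n)\quad\text{for all }c\in\mathcal C .
$$
Suppose a challenger $a$ is simulated at such an $n$. It has the smallest score, so hypothesis (i) of Lemma 1 holds for $\alpha^n$ with $\varepsilon=o(1)$. Its leader was not simulated, so hypothesis (ii) holds. Thus $\alpha_a^n\le\alpha_a^*+o(1)$.

Global balance and the zero-ratio condition show that $\beta=\alpha^*$ satisfies (3). Lemma 2 gives $\limsup_n\alpha_a^n\le\alpha_a^*$ for every pair. Since $\alpha^n$ and $\alpha^*$ both sum to one, $\alpha^n\to\alpha^*$.

Finally, $W_aG_{a,n}\to W_aG_a(\alpha^*)=\gamma>0$ for every $a\in\mathcal C$. The limits in (2) and the last assertion of the theorem follow because $\alpha^*$ is balanced. ∎
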